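# The Cost of Hard Decisions in Layered Probabilistic Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered probabilistic shaping (PS) with a binary hard-decision decoder achieves the rate $\mathbb H(\boldsymbol B)-m\mathbb H_2(\epsilon)$. We maximize this rate on the real Gaussian channel over all $n$-dimensional constellations, labelings of any length, label distributions, and quantizers. The rate is shown to lie below the mutual information by at least a universal multiple of the minimum mean-square error. As a consequence, the least gap to capacity is $(1+o(1))\sqrt{V\ln n/n}$ nats per dimension as $n\to\infty$, where $V$ is the channel dispersion. This holds uniformly over signal-to-noise ratios $S$ bounded away from zero. In one dimension, the high-SNR gap lies between 0.21 dB and 1.75 dB. If the label length is restricted to $\frac12\log_2S+O(1)$, the gap is unbounded and equals $\frac12\ln\left(\frac{4}{\pi e}\ln\ln\ln S\right)+o(1)$.

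## 1 Introduction

High-throughput receivers often pass only hard bit decisions to the forward error correction (FEC) decoder. For layered PS, of which probabilistic amplitude shaping [2] is a practical instance, Böcherer [1] showed that such a receiver achieves the rate $[\mathbb H(\boldsymbol B)-m\mathbb H_2(\epsilon)]^+$. Here $\boldsymbol B$ is an $m$-bit label and $\epsilon$ is the average bit error probability. For Gray-labeled amplitude shift keying (ASK), Sheikh, Graell i Amat, and Liva [3] found numerically that shaped hard-decision decoding has a roughly constant gap to capacity, of about 1.9 dB.

The rate in [1] allows dependent bit levels, so labels can be much longer than the constellation requires. With many bit levels, the hard decisions describe the channel output as precisely as we like. *Can long labels carry soft information to a hard-decision decoder?*

Two standard tools do not answer this question. Capacity bounds for quantized channels, as in [5], give no gap when the number of quantizers is unlimited. Finite blocklength converses [6], [7] assume that the transmitted point can be detected reliably, which the rate in [1] does not require.

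In this work, we show that hard decisions always cost a fixed multiple of the minimum mean-square error (MMSE). We use this to find the leading term of the least gap to capacity for constellations of growing dimension. We also show that in one dimension, redundant labels keep the high-SNR gap bounded, while short labels do not.

Section 2 collects preliminaries, and Section 3 defines the transceiver. Section 4 states the main results, and Section 5 discusses label design in one dimension. The proofs are in Section 6.

## 2 Preliminaries

### 2.1 Gaussian Channel

The channel is $Y=X+Z$ in $\mathbb R^n$, where $Z$ is standard Gaussian and independent of $X$. The power constraint is $\mathbb E|X|^2\le nS$. We define

$$C=\tfrac12\ln(1+S),\qquad v=\frac S{1+S},\qquad V=v^2\Big(\frac1S+\frac12\Big)=\frac{S(S+2)}{2(1+S)^2}.$$

We write $\varphi$ for the density of $Z$, $\varphi_\star$ for the density of $\sqrt{1+S}\,Z$, and $\Phi$ for the standard normal distribution function.

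### 2.2 Information Measures

Entropy $\mathbb H$, differential entropy $h$, mutual information $\mathbb I$, and divergence $\mathbb D$ are in nats. The binary entropy function is $\mathbb H_2$, and the Hamming distance is $d$. The information inequality gives

$$\mathbb E_P[f]\le\mathbb D(P\Vert P')+\ln\mathbb E_{P'}[e^f].\tag1$$

Taking for $f$ a multiple of an indicator yields

$$P(A)\le\frac{\mathbb D(P\Vert P')+\ln2}{\ln(1/P'(A))}.\tag2$$

For the Rényi divergence $\mathbb D_q$ of order $q>1$, Hölder's inequality gives

$$P(A)\le\big[P'(A)\,e^{\mathbb D_q(P\Vert P')}\big]^{1-1/q}.\tag3$$

Under the power constraint, we have

$$nC-\mathbb I(X;Y)\ge\mathbb D(p_Y\Vert\varphi_\star).\tag4$$

### 2.3 Estimation

Let $I(\gamma)=\mathbb I(X;\sqrt\gamma X+Z)$ and $M(\gamma)=\mathbb E|X-\mathbb E[X|\sqrt\gamma X+Z]|^2$. We abbreviate $M=M(1)$ and $\hat x(y)=\mathbb E[X|Y=y]$. The function $M(\gamma)$ is non-increasing. By [9] and by comparison with linear estimation,

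$$I'(\gamma)=\tfrac12M(\gamma),\qquad M(\gamma)\le\frac{nS}{1+\gamma S}.\tag5$$

## 3 Layered Probabilistic Shaping with Hard Decisions

A *scheme* consists of the following parts.

- *Label:* a random vector $\boldsymbol B=B_1\dots B_m$, with any finite length $m$ and any distribution on $\{0,1\}^m$.
- *Mapper:* a function $x\colon\{0,1\}^m\to\mathbb R^n$ such that $X=x(\boldsymbol B)$ meets the power constraint.
- *Quantizers:* measurable functions $\omega_j\colon\mathbb R^n\to\{0,1\}$, collected in $\boldsymbol\omega=\omega_1\dots\omega_m$.

We set $\epsilon_j=\Pr[B_j\ne\omega_j(Y)]$ and $\epsilon=\frac1m\sum_j\epsilon_j$. An FEC code word spans many labels. The encoder uses only code words whose labels have approximately the distribution of $\boldsymbol B$, and the decoder minimizes the Hamming distance over the entire code. By [1], the positive part of

$$R=\mathbb H(\boldsymbol B)-m\mathbb H_2(\epsilon)\tag6$$

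is achievable. We study the *gap*

$$G_n(S)=nC-\sup R,$$

where the supremum is over all schemes. A constant label can attain $R=0$, so taking the positive part does not affect the supremum.

*Remark 1.* The mapper may be many-to-one. Requiring it to be one-to-one does not change $G_n$, because $R$ is continuous in the signal points.

*Remark 2.* Our converses bound the rate (6). They do not bound arbitrary codebooks under Hamming decoding. In fact, the classical transceiver, whose decoder searches only code words that can be transmitted, has no gap.

To see this, fix a finite constellation and a finite partition of the outputs. Every rational matrix indexed by points and cells is a positive multiple of a sum of rank-one $\pm1$ matrices. Each summand defines a label bit and a quantizer, and the sum equals $m-2d$. The Hamming metric can therefore approximate the log-likelihood, up to an affine change.

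## 4 Main Results

### 4.1 Uncertainty and MMSE

**Proposition 1.** *Every scheme in every dimension satisfies*

$$\sum_{j=1}^m\mathbb H_2(\epsilon_j)\ge\mathbb H(\boldsymbol B|Y)+\frac M{20000}.\tag7$$

*In particular, $R\le\mathbb I(X;Y)-M/20000$.*

*Proof.* See Section 6.1.

Without the last term, (7) is Fano's inequality. The constant is not optimized. What matters is that it depends on none of $n$, $m$, and $S$. Since (7) involves the individual $\epsilon_j$, it also covers Hamming metrics with a separate weight for each bit level.

### 4.2 Gap to Capacity

**Proposition 2.** *Fix $S_0>0$.*

*(a) As $n\to\infty$, uniformly in $S\ge S_0$,*

$$G_n(S)=(1+o(1))\sqrt{nV\ln n}.$$

*(b) For each fixed $n$, we have $\inf_{S\ge S_0}G_n(S)>0$ and $\sup_{S>0}G_n(S)<\infty$.*

*Proof.* See Sections 6.2 and 6.4.

Together, the two parts show that the gap per dimension has order $\sqrt{\ln(n+1)/n}$ for all $n\ge1$ and $S\ge S_0$.

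The gap in (a) is attained by using the constellation as an inner code with error probability about $n^{-1/2}$, and by decoding it before the bits are passed on. This is concatenation in the sense of Forney [8]. At fixed $S$, the rate of such inner codes is known from moderate deviations theory [7]. The new parts are the converse, by which no use of long labels improves the leading term, and the uniformity in $S$.

#### Discussion

Decoding over the entire FEC code costs nothing if the metric can be adapted to the shaping [1], [4]. It is pointed out in [1] that the adapted metric need not be a Hamming metric. Proposition 2(b) and Remark 2 show that in fixed dimension, no relabeling removes this obstacle.

## 5 Label Design: Examples

### 5.1 Thermometer Labels

The thermometer label of $k\in\{0,\dots,N\}$ consists of $k$ ones followed by $N-k$ zeros. We let the transmitter flip label bits on purpose. The flips raise $\mathbb H(\boldsymbol B)$ and $m\mathbb H_2(\epsilon)$ by nearly the same amount. They also keep $\epsilon$ away from zero, which limits the price of a channel error.

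**Lemma 1.** *Let $K$ take finitely many values in $\mathbb Z^n$, and let $X$ be a function of $K$ that meets the power constraint. Let $\hat K\in\mathbb Z^n$ be a function of $Y$. For every $0<p<\frac12$, there is a scheme with*

$$R\ge\mathbb H(K)-n\ln\frac{1-p}{(1-2p)^2}-\mathbb E\Vert K-\hat K\Vert_1\ln\frac{1-p}p.\tag8$$

*Proof.* See Section 6.3.

The number of signal points does not appear in the two penalty terms. This leads to the upper bound in the next result.

**Proposition 3.** *In one dimension,*

$$0.025\le\liminf_{S\to\infty}G_1(S)\le\limsup_{S\to\infty}G_1(S)\le0.201.$$

*Proof.* See Section 6.5.

The corresponding power loss is between 0.21 dB and 1.75 dB. We do not determine its exact value.

### 5.2 Short Labels

Let $G_{1,m}(S)$ be the one-dimensional gap when the label length is fixed to $m$.

**Proposition 4.** *If $S\to\infty$ and $m=\frac12\log_2S+O(1)$, then*

$$G_{1,m}(S)=\frac12\ln\Big(\frac4{\pi e}\ln\ln\ln S\Big)+o(1).$$

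*Shaped ASK with Gray labels attains this value.*

*Proof.* See Section 6.6.

#### Discussion

Among short labelings, Gray-labeled ASK is asymptotically optimal, but its gap is unbounded. The growth is far too slow to be visible at practical SNRs, which agrees with the observation in [3]. By Proposition 3, redundant labels remove it.

## 6 Proofs

For parameters $p_1,\dots,p_m\in(0,1)$, let $Q(\cdot|y)$ be the distribution obtained by flipping the bits of $\boldsymbol\omega(y)$ independently, bit $j$ with probability $p_j$. With $z_j=2\sqrt{p_j(1-p_j)}$, we have

$$\psi(y,y'):=-\ln\sum_{\boldsymbol b}\sqrt{Q(\boldsymbol b|y)Q(\boldsymbol b|y')}=\sum_{j\colon\omega_j(y)\ne\omega_j(y')}\ln\frac1{z_j}.\tag9$$

Hence $\psi$ satisfies the triangle inequality. Moreover,

$$\frac{(1-p_j)^2}{p_j}+\frac{p_j^2}{1-p_j}=4z_j^{-2}-3\le z_j^{-8},$$

because $t^4\ge4t-3$. It follows that

$$\ln\sum_{\boldsymbol b}\frac{Q(\boldsymbol b|y)^2}{Q(\boldsymbol b|y')}\le8\psi(y,y').\tag{10}$$

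### 6.1 Uncertainty and MMSE

The posterior of $\boldsymbol B$ has the same support as its prior. A level with $\epsilon_j\in\{0,1\}$ is therefore constant, and we delete it. We choose $p_j=\epsilon_j$ and define

$$U=\mathbb E[-\ln Q(\boldsymbol B|Y)]=\sum_j\mathbb H_2(\epsilon_j),$$

$$L=U-\mathbb H(\boldsymbol B|Y)=\mathbb E\,\mathbb D\big(P_{\boldsymbol B|Y}(\cdot|Y)\Vert Q(\cdot|Y)\big).$$

We must show that $L\ge M/20000$.

Draw $X'$ from the posterior of $X$ given $Y$, conditionally independently of $\boldsymbol B$. Retransmit it with fresh noise to obtain $Y'=X'+Z'$. Then $\boldsymbol B-Y-X'-Y'$ is a Markov chain, and $Y,Y'$ are conditionally independent channel outputs for the input $X'$. Since $h(Y')=h(Y)$, the information lost by retransmission is

$$J:=\mathbb H(\boldsymbol B|Y')-\mathbb H(\boldsymbol B|Y)=h(Y'|\boldsymbol B)-h(Z)=\mathbb I(X';Y'|\boldsymbol B).$$

*Step 1: The hard decisions for $Y$ and $Y'$ are close.* We use the subadditivity of rotation sensitivity, an idea of Kindler and O'Donnell [10]. Let $Y_\theta=X+Z\cos\theta+Z'\sin\theta$. Each pair $(\boldsymbol B,Y_\theta)$ is distributed as $(\boldsymbol B,Y)$.

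The average of $Y_0$ and $Y_\theta$ is a sufficient statistic for $X$, and its noise variance is $\cos^2(\theta/2)$. Applying Jensen's inequality to (9) under the posterior of $\boldsymbol B$ given $(Y_0,Y_\theta)$, we get

$$\begin{aligned}\mathbb E\psi(Y_0,Y_\theta)&\le U-\mathbb H(\boldsymbol B|Y_0,Y_\theta)\\&=L+I\big(1+\tan^2\tfrac\theta2\big)-I(1)\\&\le L+\tfrac12M\tan^2\tfrac\theta2,\end{aligned}$$

where the last step uses (5). The pair $(Y_0,Y_{\pi/2})$ is distributed as $(Y,Y')$. We split $[0,\pi/2]$ into $k$ equal steps. Consecutive pairs are identically distributed, so the triangle inequality gives

$$\mathbb E\psi(Y,Y')\le kL+\frac k2M\tan^2\frac\pi{4k}.\tag{11}$$

*Step 2: Close decisions lose little information.* By the information inequality,

$$\mathbb H(\boldsymbol B|Y')\le\mathbb E[-\ln Q(\boldsymbol B|Y')]=U+\mathbb E\ln\frac{Q(\boldsymbol B|Y)}{Q(\boldsymbol B|Y')}.$$

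Given $(Y,Y')$, the label has distribution $P_{\boldsymbol B|Y}(\cdot|Y)$. By (1) and (10), the last expectation is at most $L+8\,\mathbb E\psi(Y,Y')$. Thus

$$J\le2L+8\,\mathbb E\psi(Y,Y').\tag{12}$$

*Step 3: Retransmission loses at least $M/15$.* Let $M_2=M(2)$. The Markov chain gives $h(Y'|\boldsymbol B)\ge h(Y'|Y)$, so

$$J\ge\mathbb I(X';Y'|Y)=I(2)-I(1)\ge M_2/2.\tag{13}$$

Take a further output $Y''=X'+Z''$ with fresh noise, and define

$$\hat X=\hat x(Y),\qquad\tilde X=\mathbb E[X'|Y',Y''],\qquad c=\mathbb E[(X'-\hat X)\cdot(X'-\tilde X)].$$

The two errors in $c$ have second moments $M$ and $M_2$, so $c\le M/4+M_2$. We have

$$\mathbb E[Z\cdot(\tilde X-X)]=\mathbb E[(Y-X)\cdot\tilde X]=\mathbb E[(X'-\hat X)\cdot\tilde X]=M-c,$$

$$\mathbb E|\tilde X-X|^2=M+\mathbb E|\tilde X-\hat X|^2=2(M-c)+M_2,$$

where we used the following facts:

- The vector $Y-X'$ has mean zero and is independent of $(X',Y',Y'')$.
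- The vectors $X$ and $\tilde X$ are conditionally independent given $Y$.

By data processing, and since $Y'$ and $Y''$ have independent noise,

$$\mathbb I(Z;\boldsymbol B,Y',Y'')=\mathbb I(Z;Y',Y''|\boldsymbol B)\le\mathbb I(X';Y',Y''|\boldsymbol B)\le2J.$$

We apply (1) conditionally on $(\boldsymbol B,Y',Y'')$, with the standard Gaussian as reference and $f(z)=z\cdot(\tilde X-X)/2$. This gives

$$2J\ge\tfrac12(M-c)-\tfrac18\big[2(M-c)+M_2\big]\ge\tfrac3{16}M-\tfrac38M_2.$$

Together with (13), we obtain $J\ge3M/44\ge M/15$.

*Conclusion.* Take $k=75$, for which $4k\tan^2(\pi/4k)<1/30$. By (11), (12), and Step 3,

$$\frac M{15}\le602L+\frac M{30}.$$

Hence $L\ge M/18060$, which proves (7). The bound on $R$ follows from the concavity of $\mathbb H_2$. ∎

### 6.2 Lower Bounds on the Gap

*Growing dimension.* Consider any sequence of schemes with $n\to\infty$ and $S=S_n\ge S_0$. We may assume $nC-R\le\sqrt{n\ln n}$, since $V\le\frac12$. Proposition 1 gives $M=O(\sqrt{n\ln n})$, so

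$$\Pr\big[|X-\hat x(Y)|^2>n/\ln n\big]\le n^{-1/2+o(1)}.\tag{14}$$

We show that $X$ can still be estimated at a slightly lower SNR, and then integrate (5). For the use of (5) to trade rate against MMSE, see also [11].

By (4), we have $\mathbb D(p_Y\Vert\varphi_\star)=o(n)$. Under $\varphi_\star$, any fixed deviation of $|Y|^2/(n(1+S))$ from 1 has exponentially small probability. By (2), this ratio therefore tends to 1 in probability under $p_Y$. Now $X\cdot Z$ has variance at most $nS$, and $|Z|^2$ has variance $2n$. Since $S\ge S_0$, it follows that

$$|X|^2/(nS)\to1\quad\text{in probability}.\tag{15}$$

Fix $0<\kappa<1$ and $1<q<1/\kappa$. Define

$$\tau=\kappa\sqrt{\frac{\ln n}{n(1/S+1/2)}},\qquad a=1-\frac\tau S,\qquad\sigma=1+\frac\tau2,\qquad Y_1=aX+\sigma Z.$$

Let $\sigma_q^2=q-(q-1)\sigma^2$. For $|x|^2\le qnS$, the Rényi divergence between Gaussians [12] satisfies

$$\begin{aligned}\mathbb D_q(P_{Y_1|X=x}\Vert P_{Y|X=x})&=\frac{q(1-a)^2|x|^2}{2\sigma_q^2}-n\ln\sigma-\frac{n\ln\sigma_q}{q-1}\\&=(1+o(1))\,q\tau^2\Big(\frac{|x|^2}{2S^2}+\frac n4\Big)\\&\le(1+o(1))\frac{q^2\kappa^2}2\ln n.\end{aligned}$$

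We apply (3) for each such $x$ and average with Jensen's inequality. Since $q\kappa<1$, (14) and (15) imply that $|X-\hat x(Y_1)|^2/n\to0$ in probability.

To pass to mean-square error, consider

$$W=X-vY_1=(1-v)(1+\tau)X-v\sigma Z.$$

By (15), $|W|^2/(nv)\to1$ in probability. Its mean is at most $(1+\tau)^2$, so it also converges in $L^1$.

Estimate $X$ by $\hat x(Y_1)$ if this point is within distance $2\sqrt{nv}$ of $vY_1$, and by $vY_1$ otherwise. The squared error divided by $n$ tends to zero in probability. It is bounded by the uniformly integrable variable $(|W|+2\sqrt{nv})^2/n$. Hence $M(\gamma_0)=o(n)$ for $\gamma_0=a^2/\sigma^2$.

We have $1-\gamma_0=(2+o(1))\tau(1/S+1/2)$. By (5), the integrand below is non-negative, and

$$\begin{aligned}nC-R\ge nC-I(1)&=\frac12\int_0^1\Big[\frac{nS}{1+\gamma S}-M(\gamma)\Big]\mathrm d\gamma\\&\ge\frac{1-\gamma_0}2\,[nv-M(\gamma_0)]\\&=(\kappa+o(1))\sqrt{nV\ln n}.\end{aligned}$$

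Since $\kappa<1$ and the sequence were arbitrary, the lower bound in Proposition 2(a) follows.

*Fixed dimension.* Suppose $nC-R\to0$ along a sequence with $n$ fixed and $S\ge S_0$. Proposition 1 gives $M\to0$. By (4) and Pinsker's inequality, $\Vert p_Y-\varphi_\star\Vert_1\to0$.

Let $e_1$ be the first unit vector. The distribution of $(X,Y+e_1)$ has density $e^{Z_1-1/2}$ with respect to that of $(X,Y)$, and this density has second moment $e$. Hence both $\hat x(Y)-X$ and $\hat x(Y+e_1)-X$ tend to zero in probability. For $A=\{y\colon e_1\cdot(y-\hat x(y))>\frac12\}$, we get

$$\Pr[Y+e_1\in A]-\Pr[Y\in A]\to2\Phi(\tfrac12)-1.$$

Up to $o(1)$, the left-hand side is at most the total variation distance between $\varphi_\star$ and its shift by $e_1$. That distance is at most $2\Phi\big(1/(2\sqrt{1+S_0})\big)-1$. This contradiction proves the lower bound in Proposition 2(b). ∎

### 6.3 Thermometer Labels

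After a shift, $K$ takes values in $\{0,\dots,N\}^n$. We clip $\hat K$ to this box, which does not increase $\Vert K-\hat K\Vert_1$. Let $\boldsymbol c(k)$ concatenate the thermometer labels of the entries of $k$, so that $d(\boldsymbol c(k),\boldsymbol c(k'))=\Vert k-k'\Vert_1$. Let $Q_k$ be the distribution of $\boldsymbol c(k)$ after independent flips with probability $p$.

Assign each of the $n$ blocks of a label to the smallest integer whose thermometer label is nearest to it. This partitions the labels into sets $A_k$.

Under $Q_k$, consider the distance from block $i$ to the thermometer label of an integer that moves away from $k_i$. In each direction, this distance performs a random walk with step $+1$ with probability $1-p$ and step $-1$ otherwise. The two walks are independent. By the gambler's ruin formula:

- The walk to the right never drops below its starting value with probability at least $(1-2p)/(1-p)$.
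- The walk to the left stays strictly above its starting value with probability at least $1-2p$.

Therefore

$$\pi_k:=Q_k(A_k)\ge\big[(1-2p)^2/(1-p)\big]^n.$$

Given $K=k$, draw $\boldsymbol B$ from $Q_k$ conditioned on $A_k$. Then $K$, and hence $X$, is a function of $\boldsymbol B$. We have

$$\mathbb H(\boldsymbol B)=\mathbb H(K)+\mathbb E[-\ln Q_K(\boldsymbol B)]+\mathbb E\ln\pi_K.$$

Choose $\boldsymbol\omega(Y)=\boldsymbol c(\hat K)$. By the information inequality and the triangle inequality for $d$,

$$m\mathbb H_2(\epsilon)\le\mathbb E[-\ln Q_{\hat K}(\boldsymbol B)]\le\mathbb E[-\ln Q_K(\boldsymbol B)]+\mathbb E\Vert K-\hat K\Vert_1\ln\frac{1-p}p.$$

Subtracting gives (8). ∎

### 6.4 Upper Bounds on the Gap

Fix $1<\kappa<\sqrt2$, and let $r=\kappa\sqrt{nV\ln n}$. All estimates below hold for large $n$, uniformly in $S\ge S_0$.

*Random constellation.* Draw $N=\lfloor e^{nC-r}/n^2\rfloor$ independent points from $\mathcal N(0,S\mathrm I)$ conditioned on $n-1\le|x|^2/S\le n$. The conditioning event has probability at least $1/n$. Define

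$$i(x,y)=\ln\frac{\varphi(y-x)}{\varphi_\star(y)}=nC+\frac{|x|^2}{2S}-\frac{|x-vy|^2}{2v}.\tag{16}$$

We use threshold detection, as in [6]. A point $x$ is accepted if $i(x,y)\ge nC-r-1$. The detector output $\xi(y)$ is the accepted point if there is exactly one, and $vy$ otherwise. We bound the probabilities of three events.

- *The transmitted point is rejected.* We have $i(x,x+Z)\ge nC-\frac12-T$, where $T=\frac v2(|Z|^2-n)-\frac{x\cdot Z}{1+S}$. For $0<t<1$,
$$\ln\mathbb Ee^{tT}=-\frac n2[tv+\ln(1-tv)]+\frac{t^2|x|^2}{2(1+S)^2(1-tv)}\le\frac{nVt^2}{2(1-t)}.$$
The Chernoff bound with $t=r/(nV)$ gives $\Pr[T>r]\le n^{-\kappa^2/2+o(1)}$.
- *Another point is accepted.* The ensemble output density is at most $n\varphi_\star$, and the other points are independent of the output. The probability is at most $Nne^{-(nC-r-1)}\le e/n$.
- *Another point has the same entrywise integer part $\lfloor x/\sqrt v\rfloor$.* The density of a point is at most $n(2\pi S)^{-n/2}e^{-(n-1)/2}$, and a cell has volume $v^{n/2}$. The probability is at most $\sqrt e\,(2\pi e)^{-n/2}$.

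Fix a constellation for which the union of these events has average probability at most $\delta=n^{-\kappa^2/2+o(1)}$. We keep the detector, and we transmit uniformly over the points that are alone in their cells. There are at least $N/2$ such points, and $\Pr[\xi(Y)\ne X]\le2\delta$.

*Labels.* Let $K=\lfloor X/\sqrt v\rfloor$ and $\hat K=\lfloor\xi(Y)/\sqrt v\rfloor$. Then $X$ is a function of $K$, and $\mathbb H(K)\ge nC-r-O(\ln n)$.

By (16), we always have $|\xi(Y)-vY|\le2\sqrt{nv}$. We also have $|X-vY|\le\sqrt v(\sqrt n+|Z|)$. Hence $\Vert K-\hat K\Vert_1\le4n+\sqrt n|Z|$. Splitting according to whether $|Z|\le2\sqrt n$ gives

$$\mathbb E\Vert K-\hat K\Vert_1\le12n\delta+o(1).$$

Lemma 1 with $p=1/n$ now yields

$$nC-R\le r+O(\ln n)+O(n\delta\ln n)=r+o(\sqrt n).$$

Letting $\kappa$ decrease to 1 completes the proof of Proposition 2(a).

For part (b), using $n$ independent copies of a one-dimensional scheme shows that $G_n\le nG_1$. The function $G_1$ is bounded, by $G_1\le C$ and Proposition 3. ∎

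### 6.5 One Dimension at High SNR

*Upper bound.* Let $\bar X$ be Gaussian with mean zero and standard deviation $\sqrt S-\Delta$, conditioned on $|\bar X|<\ell$. We assume $\Delta=o(\sqrt S)$ and $\ell/\sqrt S\to\infty$. Let $K$ and $\hat K$ be the integers nearest to $\bar X/\Delta$ and $Y/\Delta$, and transmit $X=\Delta K$. The power constraint holds, and $\mathbb H(K)\ge h(\bar X)-\ln\Delta$. Thus

$$C-\mathbb H(K)\le\ln\frac\Delta{\sqrt{2\pi e}}+o(1),\qquad\mathbb E|K-\hat K|=\bar d:=2\sum_{j\ge1}\Phi\big(-(j-\tfrac12)\Delta\big).\tag{17}$$

Take $\Delta=3.75$, for which $\bar d<0.0608$. Lemma 1 with $p=0.02$ bounds the limit superior of the gap by

$$\ln\frac{3.75}{\sqrt{2\pi e}}+\ln\frac{0.98}{0.96^2}+0.0608\ln49<0.201.$$

*Lower bound.* We may assume $R>0$, so that $0<\epsilon<1$. Choose $p_j=\epsilon$ for all $j$. Then $\mathbb E[-\ln Q(\boldsymbol B|Y)]=m\mathbb H_2(\epsilon)$, and (4) gives

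$$C-R\ge\mathbb D(P_{\boldsymbol BY}\Vert\varphi_\star Q).\tag{18}$$

Define two unit vectors in $L^2(\{0,1\}^m\times\mathbb R)$ by

$$u(\boldsymbol b,y)=\sqrt{P_{\boldsymbol B}(\boldsymbol b)\varphi(y-x(\boldsymbol b))},\qquad w(\boldsymbol b,y)=\sqrt{\varphi_\star(y)Q(\boldsymbol b|y)}.$$

By (18) and Jensen's inequality, $C-R\ge-\ln\langle u,w\rangle^2$. The autocorrelations in $y$ are

$$r_u(t)=e^{-t^2/8},\qquad r_w(t)=\int\sqrt{\varphi_\star(y)\varphi_\star(y+t)}\,e^{-\psi(y,y+t)}\,\mathrm dy.$$

Fix $t$ so that $r_u(t)=0.8$. The function $1-e^{-\psi}$ satisfies the triangle inequality, and fixed shifts change $\varphi_\star$ by $o(1)$ in $L^1$ as $S\to\infty$. Hence, uniformly over schemes,

$$2r_w(t)-r_w(2t)-1\le o(1).\tag{19}$$

Let $\mu_u$ and $\mu_w$ be the energy spectral densities of $u$ and $w$, summed over $\boldsymbol b$. They are probability densities with cosine transforms $r_u$ and $r_w$. Let

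$$g(\nu)=2\cos t\nu-\cos2t\nu-1\ge-4.$$

By (19), $\int g\mu_w\le o(1)$. Since $r_u(kt)=0.8^{k^2}$, we have $\int g\mu_u=0.1904$ and

$$\int g^2\mu_u=\tfrac72-6(0.8)+4(0.8)^4-2(0.8)^9+\tfrac12(0.8)^{16}<0.0841.$$

We use Plancherel's theorem, the Cauchy–Schwarz inequality, and the bound $(1+g/6)^{-1}\le1-g/6+g^2/12$, which holds for $g\ge-4$. This gives

$$\langle u,w\rangle^2\le\int\frac{\mu_u}{1+g/6}\int(1+g/6)\mu_w\le0.9753+o(1).$$

Since $-\ln0.9753>0.025$, Proposition 3 follows. ∎

### 6.6 Short Labels

*Upper bound.* Use the input of (17) with $\Delta^2=8\ln\ln m$ and $\ell=(2^{m-1}-1)\Delta$. We have $\ell/\sqrt S\to\infty$, because $\Delta\to\infty$. There are at most $2^m$ points. Label them with a Gray code, and clip $\hat K$ to the constellation.

Then $m\epsilon\le\bar d=O(1/(\Delta\ln m))$, so $m\mathbb H_2(\epsilon)\le\bar d\ln(em/\bar d)\to0$. The gap is at most $\ln(\Delta/\sqrt{2\pi e})+o(1)$. This is the claimed value, since $\ln\ln m\sim\ln\ln\ln S$.

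*Lower bound.* We may assume $C-R\le\ln\ln\ln\ln S$. After complementing all quantizers if necessary, we have $0<\epsilon\le\frac12$. The label length gives $m\mathbb H_2(\epsilon)\le C-R+O(1)$. Hence, for large $S$,

$$s:=\ln\frac{1-\epsilon}\epsilon\ge s_0:=\tfrac12\ln\ln S.$$

By (18) and the chain rule, $C-R\ge\mathbb E[D_{\boldsymbol B}]$. Here $D_{\boldsymbol b}\ge0$ is the divergence of $\varphi(\cdot-x(\boldsymbol b))$ from the density proportional to $\varphi_\star(y)e^{-s\,d(\boldsymbol b,\boldsymbol\omega(y))}$.

With probability at least $1-S^{-1/2}$, we have $|X|\le S^{3/4}$. Fix a label $\boldsymbol b$ whose point $x$ satisfies this bound. Define

$$\rho(z)=\frac{\varphi_\star(x+z)}{\varphi_\star(x)},\qquad F(z)=d(\boldsymbol b,\boldsymbol\omega(x+z))-k,$$

where the integer $k$ is chosen so that $\mu:=\mathbb EF(Z)\in[-\frac12,\frac12)$. Since $\mathbb E\ln\rho(Z)\le0$, we have

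$$D_{\boldsymbol b}\ge\ln\frac\Lambda{\sqrt{2\pi e}},\qquad\Lambda:=\int\rho(z)\,e^{s(\mu-F(z))}\,\mathrm dz.\tag{20}$$

It remains to show that $\Lambda\ge(1-o(1))\sqrt{8\ln s_0}$, uniformly in such $\boldsymbol b$. We may assume $\Lambda\le\ln s_0$. Completing the square shows that $\rho\ge\varphi$ for large $S$, so $\mathbb Ee^{s(\mu-F(Z))}\le\Lambda$. We make two observations.

- If $F\le-1$, then $e^{s(\mu-F)}\ge e^{s/2}|F|$. The negative part of $F(Z)$ therefore has mean at most $\eta:=\Lambda e^{-s/2}$. In particular, $\mu\ge-\eta$, and $s\eta\to0$.
- It follows that $\Pr[F(Z)\ge1]\le\mu+\eta\le\frac34$. Since $F$ is integer-valued, this implies $e^{s\mu}/4\le\Lambda$. Hence
$$\Pr[F(Z)\ge1]\le\frac{\ln(4\Lambda)}s+\eta\le s_0^{-1+o(1)}.$$

The set $E=\{z\colon F(z)\le0,\ |z|\le\ln s_0\}$ thus has Gaussian measure at least $1-s_0^{-1+o(1)}$. Among sets of given Gaussian measure, the centered interval has the least Lebesgue measure. So $E$ has Lebesgue measure at least $(1-o(1))\sqrt{8\ln s_0}$.

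On $E$, we have $\rho\ge1-o(1)$ and $e^{s(\mu-F)}\ge e^{-s\eta}$. This gives the required bound on $\Lambda$. Averaging (20) over the labels and using $\ln s_0\sim\ln\ln\ln S$ proves Proposition 4. ∎
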